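# Randomized Uncertainty Sampling in Matérn Kernel Regression: Universal Consistency and Exact Asymptotics

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider noise-free regression on $[0,1]^d$ by interpolation with a Matérn kernel of any smoothness $\nu>0$. Each example is drawn with density proportional to $wP^\beta$. Here $P$ is the current uncertainty of the learner, and $w$ is a weight, bounded above and below, which may depend on the labels. The exponent leads from random sampling ($\beta=0$), through randomly pivoted Cholesky ($\beta=2$), to deterministic uncertainty sampling ($\beta=\infty$). We prove that (i) for finite $\beta>2-d/\min(\nu,1)$, the interpolant converges almost surely in $L^2$ to every bounded measurable target; (ii) for $\nu>1$ and constant weights, this range is exact; (iii) for $0<\beta<\infty$ and weights converging uniformly to a continuous limit, the examples have an explicit limiting density, and the integrated uncertainty has an exact asymptotic constant. In particular, for a continuous positive density, the trace error of randomly pivoted Cholesky is asymptotic to the best rank-$n$ trace error times a constant depending only on $d$ and $\nu$.

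## 1 INTRODUCTION

(Teytaud et al., 2007) argue that good samplers for regression lie strictly between pure randomness and determinism. They prove that a sampler with finitely many random bits per point cannot be universally consistent (UC), and they propose a random shift for blind samplers. They have no positive theorem for samplers that consult the learner, and their experiments cast doubt on the robustness of non-blind sampling. For a kernel learner, three kinds of samplers are in use:

1. **Blind samplers**, such as independent points or greedy low-dispersion points (Pronzato and Zhigljavsky, 2021).
2. **Deterministic uncertainty sampling**, which queries a point of largest posterior variance (MacKay, 1992; De Marchi et al., 2005).
3. **Randomized uncertainty sampling**, which draws the query proportionally to that variance or to a power of it. This is randomly pivoted Cholesky and its variants (Chen et al., 2025).

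**Limitations of known consistency results.** The usual error bounds for kernel interpolation concern smooth targets. Extensions to rougher targets (Narcowich et al., 2006) and stability bounds (Hangelbroek et al., 2010) rely on quasi-uniform points. Random samples contain both holes and tight clusters. For a merely measurable target, there is no convergence rate with which to absorb even a logarithmic loss.

**Limitations of known asymptotic results.** Error bounds are available for the deterministic rule (Santin and Haasdonk, 2017) and for the randomized one (Epperly and Moreno, 2023; Chen et al., 2025). The recent preprint (arXiv:2612.40473) studies the randomized rule for interpolation and compares it with random and greedy points. Bounds of this kind do not identify a limiting density, and greedy low-dispersion points need not be uniformly distributed (López García and Saff, 2010). Limit laws are known for interval splitting (Brennan and Durrett, 1987; Maillard and Paquette, 2020), where each point cuts the domain in two. A kernel has in general no such property: each example changes the uncertainty everywhere.

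**Overview of results.** We answer two questions for Matérn interpolation without noise, in every dimension. Weights are always bounded above and below.

1. *How much derandomization leaves the learner robust?* It is UC for every finite $\beta\ge0$ with $\beta>2-d/\min(\nu,1)$, however the weights depend on the labels (Theorem 2.5). This always includes $\beta=2$. For $\nu>1$ and constant weights, it is UC if and only if $2-d<\beta<\infty$ (Theorem 2.6). In dimensions 1 and 2, both extremes then fail while the middle succeeds.
2. *Where do the examples go, and how much uncertainty remains?* If $0<\beta<\infty$ and the weights converge uniformly to a continuous $w$, the limiting density is proportional to $w^{d/(d+\beta\nu)}$. Every moment of the uncertainty has an almost sure asymptotic equivalent (Theorem 2.8).

Several tools are borrowed. Estimates for functions with many zeros go back to (Duchon, 1978). Screening in kriging is studied in (Stein, 2002). Reading spatial decay as smoothness under modulation is an idea from the theory of matrix inverses (Gröchenig and Klotz, 2010). Poisson constructions and chains of influence are standard for sequential packing (Penrose and Yukich, 2002).

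## 2 MATHEMATICAL ANALYSIS

Fix $d\ge1$ and $\nu>0$. Put $s=\nu+d/2$, $D=[0,1]^d$ and $H=H^s(\mathbb R^d)$. For $\varepsilon\ge0$, let $\langle\cdot,\cdot\rangle_\varepsilon$ be the inner product on $H$ with norm given by
$$|v|_\varepsilon^2=(2\pi)^{-d}\int(\varepsilon^2+|\omega|^2)^s|\hat v(\omega)|^2d\omega .$$
For $S\subset\mathbb R^d$, let $V_S=\{v\in H:v=0\text{ on }S\}$ and
$$P_S^\varepsilon(x)=\sup\{|v(x)|:v\in V_S,\ |v|_\varepsilon\le1\}.$$
The Matérn kernel $K$ is the reproducing kernel of $(H,|\cdot|_1)$.

**Definition 2.1** *Given $x_1,\dots,x_n$, the **learner** outputs $I_nf$, the interpolant of $f$ with least norm $|\cdot|_1$. Its **uncertainty** is $P_n=P^1_{\{x_1,\dots,x_n\}}$.*

*For $0\le\beta<\infty$, the **sampler** $\mathrm{US}(\beta)$ draws $x_{n+1}\in D$ with conditional density proportional to $w_nP_n^\beta$. The weight $w_n(x)$ is a measurable function of $x$ and of the first $n$ labelled examples, with values in a fixed interval $[1/A,A]$. The sampler $\mathrm{US}(\infty)$ takes a maximizer of $P_n$, with a deterministic rule for ties.*

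*The pair is **UC** if, for every Borel $f:D\to[0,1]$, almost surely $\|I_nf-f\|_{L^2(D)}\to0$.*

We impose no computability requirement. Recall that $P_n^2$ is the posterior variance under the Gaussian prior with covariance $K$, and that $|f-I_nf|\le|f|_1P_n$ for $f\in H$.

Constants $c,C>0$ depend only on $d,\nu,\beta,A$ and on fixed exponents and cutoffs. A set $S$ is *$h$-dense* in $E$ if $\operatorname{dist}(y,S)\le h$ for all $y\in E$. Balls $B(x,\rho)$ are open. For a cube $Q$, the concentric cube with three times the side is $Q^*$.

We use three standard facts. First, $H$ is a Banach algebra. Second, for the unit cubes $Q$ of a grid,
$$\sum_Q\sup_{Q^*}|v|^2\le C|v|_1^2,\qquad \Big|\sum_Qv_Q\Big|_1^2\le C\sum_Q|v_Q|_1^2\quad\text{if }\operatorname{supp}v_Q\subset Q^*. \tag{1}$$
Third, the norms scale by $|v(z+\sigma\,\cdot)|_{\sigma\varepsilon}=\sigma^\nu|v|_\varepsilon$.

### 2.1 Deterministic Estimates

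**Lemma 2.2 (Functions with many zeros)** *There are $c_0\in(0,1)$ and $\gamma\in(\nu,s)$ such that:*

*(a) Let $Q\ni0$ be a unit cube, $\zeta\in C_c^\infty$, $v\in H$ and $m=|v|_0+\sup_Q|v|$. Then $|v(y)|\le C(1+|y|)^\gamma m$ and $|\zeta v|_1\le C_\zeta m$.*

*(b) If $S$ is $c_0r$-dense in a cube $Q$ of side $r$, then $\sup_Q|v|\le Cr^\nu|v|_0$ for $v\in V_S$.*

*(c) If $S$ is $c_0r$-dense in a union $E$ of grid cubes of side $r$, then $\|v\|_{L^2(E)}\le Cr^s|v|_0$ for $v\in V_S$.*

*(d) $P_S^\varepsilon(x)\ge c\min(\operatorname{dist}(x,S),1/\varepsilon)^\nu$.*

**Proof:** Write $v=v_0+v_1$, where $\hat v_0=\hat v\,1_{|\omega|\le1}$. Then $|v_1|_1\le C|v|_0$. Put $k=\lfloor\nu\rfloor$ and choose $\nu<\gamma<\min(s,k+1)$. Write $v_0=\pi+R$, where $\pi$ is the Taylor polynomial of degree $k$ at $0$.

The corresponding remainder of $e^{it}$ is at most $C|t|^\gamma$, and $\int_{|\omega|\le1}|\omega|^{2\gamma-2s}d\omega<\infty$. Cauchy–Schwarz gives $|R(y)|\le C|y|^\gamma|v|_0$. Likewise, every derivative of $R$ is $O(|v|_0)$ on bounded sets. The coefficients of $\pi$ are therefore $O(m)$, which proves (a).

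For (b) and (c), scale to $r=1$. If $c_0$ is small, a polynomial of degree at most $\lceil s\rceil$ is bounded on $Q$ by twice its supremum on $S\cap Q^*$. Since $|\pi|\le C|v|_0$ on that set, (b) follows. Expanding $v_0$ to degree $\lceil s\rceil-1$ in each cube gives in the same way
$$\sup_Q|v|\le C\sup_{Q^*}\big(|v_1|+|\nabla^{\lceil s\rceil}v_0|\big).$$
Now (1) gives (c), because $|\nabla^{\lceil s\rceil}v_0|_1\le C|v|_0$. For (d), test with a bump of radius $\min(\operatorname{dist}(x,S),1/\varepsilon)$. ∎

Fix a non-integer $\kappa\in(d/2,s)$. Fix also a smooth $\chi$ with values in $[0,1]$, supported in $B(0,1)$ and equal to $1$ on $B(0,1/2)$. Write $\chi_R=\chi(\cdot/R)$.

**Lemma 2.3 (Screening)** *Let $\varepsilon h\le1$, let $S$ be $h$-dense in $B=B(x,\rho)$, and put $Z=S\cup B^c$.*

*(a) Let $f\in H$ be supported in $B(x,h)$. Let $U$ be the function of least norm $|\cdot|_\varepsilon$ agreeing with $f$ on $Z$. Then*
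$$|\langle v,U\rangle_\varepsilon|\le C(h/\rho)^\kappa|v|_\varepsilon|f|_\varepsilon\qquad(v\in V_S).$$

*(b) If $\rho\ge C_0h$, for a suitable constant $C_0$, then*
$$P_Z^\varepsilon(x)\le P_S^\varepsilon(x)\le\big(1+C(h/\rho)^{2\kappa}\big)P_Z^\varepsilon(x).$$

**Proof:** Scale to $x=0$ and $h=1$. The set $Z$ is $1$-dense in $\mathbb R^d$. By Lemma 2.2(c), the norms $|\cdot|_\varepsilon$ and $|\cdot|_1$ are uniformly equivalent on $V_Z$, and also on functions supported in $B(0,1)$. Hence $U$ exists and is orthogonal to $V_Z$. For bounded $\rho$, (a) is Cauchy–Schwarz. Assume that $\rho$ is large and $|f|_1=1$.

*Step 1: $U$ decays.* Work with complex functions. Multiplication by $e_\xi(y)=e^{i\xi\cdot y}$ preserves $V_Z$. So the forms
$$\mathcal B_\xi(v,v')=\langle e_\xi v,e_\xi v'\rangle_\varepsilon,\qquad|\xi|\le1,$$
are uniformly bounded on $H$ and uniformly coercive on $V_Z$.

Their symbols are translates of $(\varepsilon^2+|\omega|^2)^s$. Put $k=\lfloor\kappa\rfloor$. The derivatives of this symbol of order at most $k$ are $O((1+|\omega|)^{2s})$. Those of order $k+1$ are $O((1+|\omega|)^{2s}|\omega|^{\kappa-k-1})$. Integration along segments shows that $\xi\mapsto\mathcal B_\xi$ is in the Hölder class $C^\kappa$ for the operator norm, uniformly in $\varepsilon\le1$.

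The function $U_\xi=e_{-\xi}U$ is the unique solution of
$$U_\xi-e_{-\xi}f\in V_Z,\qquad\mathcal B_\xi(v,U_\xi)=0\quad(v\in V_Z).$$
The map $\xi\mapsto e_{-\xi}f$ is smooth with bounded derivatives, because $f$ is supported in the unit ball. Products and uniformly bounded inverses preserve $C^\kappa$. Thus $\xi\mapsto U_\xi\in H$ has bounded $C^\kappa$ norm on $|\xi|\le1$. Its Taylor polynomial $T$ of degree $k$ at $0$ satisfies
$$|U_\xi-T(\xi)|_1\le C(|\xi|^\kappa+|\xi|^s)\quad\text{for all }\xi.$$

Write $\chi=\int\check\chi(\xi)e_{-\xi}\,d\xi$. The Schwartz function $\check\chi$ has integral $1$, and its other moments vanish. For $R\ge1$ this gives
$$|\chi_RU-U|_1=\Big|\int\check\chi(\xi)\big(U_{\xi/R}-T(\xi/R)\big)d\xi\Big|_1\le CR^{-\kappa}. \tag{2}$$
Since $\kappa>d/2$, summing over dyadic annuli also gives $\|U\|_{L^1}\le C$.

*Step 2: the exterior.* Let $v\in V_S$ and $v'=(1-\chi_\rho)v$. Since $\chi_\rho v\in V_Z$, we have $\langle v,U\rangle_\varepsilon=\langle v',U\rangle_\varepsilon$. Apply Lemma 2.2(a,b) at the scales $\rho/\sqrt d$ and $1/c_0$. Using $|v|_\varepsilon^2\asymp|v|_0^2+\varepsilon^{2s}\|v\|_{L^2}^2$, we get
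$$|v'|_\varepsilon\le C|v|_\varepsilon,\qquad|v(y)|\le C(1+|y|)^\gamma|v|_\varepsilon .$$
Put $U'=\chi_{\rho/4}U$. By (2), $|\langle v',U-U'\rangle_\varepsilon|\le C\rho^{-\kappa}|v|_\varepsilon$.

The supports of $v'$ and $U'$ are separated. Away from the origin, the convolution kernel of $(\varepsilon^2-\Delta)^s$ is
$$\frac1{\Gamma(-s)}\int_0^\infty e^{-\varepsilon^2t}(4\pi t)^{-d/2}e^{-|y|^2/4t}\frac{dt}{t^{1+s}}=O(|y|^{-d-2s}),$$
which is zero for integer $s$. Hence
$$|\langle v',U'\rangle_\varepsilon|\le C\|U\|_{L^1}|v|_\varepsilon\int_{|y|\ge\rho/2}|y|^{\gamma-d-2s}dy\le C\rho^{-s}|v|_\varepsilon .$$
This proves (a).

*Step 3: proof of (b).* If $0\in\overline S$, both uncertainties vanish. Otherwise let $U\in V_Z$ have least norm subject to $U(0)=1$, so that $|U|_\varepsilon=1/P_Z^\varepsilon(0)$. Apply (a) to $S\cup\{0\}$ and $f=\chi U$, noting that $|f|_\varepsilon\le C|U|_\varepsilon$. For $v\in V_{S\cup\{0\}}$,
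$$|U+v|_\varepsilon^2\ge|U|_\varepsilon^2-C\rho^{-\kappa}|v|_\varepsilon|U|_\varepsilon+|v|_\varepsilon^2\ge(1-C\rho^{-2\kappa})|U|_\varepsilon^2 .$$
The infimum of the left side is $P_S^\varepsilon(0)^{-2}$. The other inequality follows from $S\subset Z$. ∎

### 2.2 A Poisson Construction

Put $p=\beta\nu$ and $a=d+p$. Let $\Pi$ be a unit-intensity Poisson process of *proposals* $(x,t,u)\in\mathbb R^d\times(0,\infty)^2$. The coordinates are called location, time and mark.

Let $N(t)$ be the number of proposals accepted strictly before time $t$, and put $P(t,x)=P_{N(t)}(x)$. Accept $(x,t,u)$ when
$$x\in D\quad\text{and}\quad u\le w_{N(t)}(x)P(t,x)^\beta .$$
The accepted locations have the law of $\mathrm{US}(\beta)$, and $N(t)$ is finite and tends to infinity. The *zoom*
$$\Theta_{z,\sigma}(x,t,u)=\big((x-z)/\sigma,\ \sigma^at,\ \sigma^{-p}u\big)$$
preserves the law of $\Pi$. It replaces $P^1$ by $P^\sigma$ in the acceptance rule.

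*Level $j$* means that $\Theta_{0,\varepsilon}$ has been applied with $\varepsilon=2^{-j}$. The domain is then $D_j=[0,2^j]^d$, made of $n_j=2^{jd}$ unit cubes $Q$. We write $\operatorname{avg}$ for the average over these cubes.

Fix $Q$, and let $Q^r$ be the dyadic cube of side $r<2^j$ containing it. Divide $Q^r$ into a fixed number of equal cells of diameter at most $c_0r/2$. Call $Q^r$ *good at time $t$* if every cell contains a proposal located outside $Q^*$, with time less than $t$ and mark less than $c_1r^p$.

For small $c_1$, Lemma 2.2(d) shows that such a proposal is accepted or lies within $c_0r/2$ of an earlier example. So the sample is $c_0r$-dense in a good cube.

Choose a constant power of two $r_0$ so that $Q^*$ fills at most half of any cell when $r\ge r_0$. Let $r_Q(t)$ be the least good side $r\ge r_0$, or $2^j$ if there is none. This function is non-increasing and is independent of the proposals in $Q^*$. For $t\le1$,
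$$\mathbb P(r_Q(t)>r)\le Ce^{-ctr^a}.$$
Minkowski's inequality then gives, for $M_Q=\int_0^1r_Q(t)^pdt$,
$$\mathbb E M_Q^k\le C^kk^{kp/a}\qquad(k\ge1). \tag{3}$$

If $v$ vanishes on the sample at time $t$, then $\sup_Q|v|\le Cr_Q(t)^\nu|v|_\varepsilon$. This is Lemma 2.2(b), or the Sobolev embedding when $r_Q(t)=1/\varepsilon$. Multiply $v$ by a cutoff equal to $1$ on $Q^*$ and use Lemma 2.2(a). It follows that every accepted $(y,t,u)$ with $y\in Q^*$ satisfies
$$u\le Cr_Q(t)^pP^1_{S}(y)^\beta\le C_1r_Q(t)^p, \tag{4}$$
where $S$ is the set of earlier examples in $Q^*$.

Put $\mathcal R_Q=\{(y,t,u):y\in Q^*,\ t<1,\ u\le C_1r_Q(t)^p\}$ and $\bar r_Q=r_Q(2^{-a})$. The *record* of $Q$ consists of $\bar r_Q$ and of the tuples $(y,t,u,r_Q(t))$ with $(y,t,u)\in\Pi\cap\mathcal R_Q$.

**Lemma 2.4 (Spatial averages)** *Let $F_Q\ge0$ be measurable functions of the records, with $\sup_{j,Q}\mathbb EF_Q^{1+\delta}<\infty$ for some $\delta>0$. Then almost surely $\operatorname{avg}(F_Q-\mathbb EF_Q)\to0$ as $j\to\infty$.*

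**Proof:** Truncate the record by capping $r_Q$ at $r_*=2^{\lceil3j/4\rceil}$, also in the definition of $\mathcal R_Q$, and by dropping tuples with time less than $\tau=2^{-aj/2}$. This changes the record with probability at most
$$C\int_0^\tau\mathbb Er_Q(t)^pdt+\mathbb P(r_Q(\tau)>r_*)\le C2^{-jd/2}.$$
Let $\tilde F_Q$ be $\min(F_Q,2^{j/16})$ evaluated on the truncated record. Then $\mathbb E|F_Q-\tilde F_Q|\le C2^{-cj}$.

Truncated records of cubes more than $Cr_*$ apart are independent. So $\operatorname{avg}\tilde F_Q$ has variance at most $C2^{j/8-jd/4}$. The Borel–Cantelli lemma concludes. ∎

In particular, almost surely,
$$\limsup_j\operatorname{avg}\bar r_Q^{\,k}\le C_k\ \text{ for all }k,\qquad\text{hence}\qquad\max_Q\bar r_Q=2^{o(j)}. \tag{5}$$
Every large time lies in $(2^{-a},1]$ at some level. In the original units, we therefore have
$$\limsup_{t\to\infty}\ t^{k\nu/a}\int_DP(t,x)^kdx\le C_k . \tag{6}$$

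For bounded Borel $\varphi$, the sum $\sum_{i\le N(t)}\varphi(x_i)$ has compensator
$$\Lambda_t(\varphi)=\int_0^t\!\int_D\varphi(x)\,w_{N(t')}(x)P(t',x)^\beta\,dx\,dt'.$$
By (6), $\Lambda_t(1)=O(t^{d/a})$. The martingale strong law and Cauchy–Schwarz give, almost surely,
$$\sum_{i\le N(t)}\varphi(x_i)=\Lambda_t(\varphi)+o(t^{d/a}),\qquad\limsup_t\ t^{-d/a}\sum_{i\le N(t)}|\varphi(x_i)|\le C\|\varphi\|_{L^2(D)}. \tag{7}$$

### 2.3 Universal Consistency

**Theorem 2.5 (Partial derandomization is UC)** *Let $0\le\beta<\infty$ and $\beta>2-d/\min(\nu,1)$. Then $\mathrm{US}(\beta)$ with the learner $I_n$ is UC, for any weights allowed by Definition 2.1.*

**Proof:** Put $\theta=\min(\nu,1)$. Choose $2<q<q_1<q_0$ with $\theta(q_0-\beta)<d$. Work at level $j$.

*Step 1: clusters.* For distinct $y_1,\dots,y_k\in Q^*$, put $\pi_i=P^1_{\{y_l:l\ne i\}}(y_i)$. Call a time-ordered tuple $(y_i,t_i,u_i)_{i\le k}$ in $\Pi\cap\mathcal R_Q$ *feasible* if each entry satisfies the first inequality in (4) with $S=\{y_1,\dots,y_{i-1}\}$. The examples in $Q^*$ at time $1$ form a feasible tuple. Let $F_Q$ be the maximum of $\sum_i1/\pi_i$ over feasible tuples.

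The product $\prod_iP^1_{\{y_1,\dots,y_{i-1}\}}(y_i)^2$ is the Gram determinant $G=\det(K(y_i,y_l))$. It does not depend on the order of the points, so $G\le C^k\pi_i^2$ for every $i$. Condition on the proposals outside $Q^*$ and bound the maximum by a sum. The Mecke formula gives
$$\mathbb EF_Q^{q_0}\le\sum_{k\ge1}\frac{C^k\,\mathbb EM_Q^k}{k!}\int_{(Q^*)^k}\sum_i\pi_i^{\beta-q_0}\,dy .$$

For $l\ne i$, some function of norm $|\cdot|_1$ at most $C|y_i-y_l|^{-\theta}$ equals $1$ at $y_i$ and $0$ at $y_l$. Take a bump if $\nu\le1$, and an affine function times a fixed cutoff if $\nu>1$. Multiplying these functions yields
$$c^k\prod_{l\ne i}|y_i-y_l|^\theta\le\pi_i\le C .$$
Since $\theta(q_0-\beta)<d$, the integral above is at most $C^k$. The series converges by (3), because $p<a$. Lemma 2.4 now gives
$$\limsup_j\operatorname{avg}F_Q^{q_1}\le C\quad\text{almost surely}. \tag{8}$$

*Step 2: stability.* Let $S$ be the sample at any time in $(2^{-a},1]$, and let $|\varphi|\le1$. Write $I_Z$ for least-norm interpolation on $Z$ in the norm $|\cdot|_\varepsilon$.

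For $y\in S\cap Q$, take the function of least norm $|\cdot|_1$ that equals $1$ at $y$ and $0$ at the other examples in $Q^*$ at time $1$. Multiply it by a cutoff equal to $1$ on $Q$ and supported in $Q^*$. Sum these functions with coefficients $\varphi(y)$, and call the result $v_Q$. Then
$$I_S\varphi=\sum_QI_Sv_Q,\qquad e_Q:=|v_Q|_1\le CF_Q\max_{S\cap Q}|\varphi| .$$
By Hölder's inequality and (8), for large $j$,
$$e:=(\operatorname{avg}e_Q^q)^{1/q}\le C\Big(n_j^{-1}\sum_{y\in S}|\varphi(y)|\Big)^{c}.$$
We claim that for large $j$,
$$\|I_S\varphi\|_{L^2(D_j)}\le Cn_j^{1/2}e. \tag{9}$$

Fix $\eta\in(0,1)$ with $(1-\eta)\kappa>d/2$, and put $k_1=\lfloor(1-\eta)j\rfloor$. Let $B_{Q,k}$ be the ball of radius $2^k$ about the centre of $Q$. Fix a constant $k_0$ with $Q^*\subset B_{Q,k_0}$. Call $Q$ *inner* if $B_{Q,k_1}\subset D_j$. For inner $Q$ and $k_0\le k\le k_1$, put
$$U_{Q,k}=I_{S\cup B_{Q,k}^c}v_Q,\qquad h_{Q,k}=2^{k_0}\max\{\bar r_{Q'}:Q'\cap B_{Q,k}\ne\emptyset\},$$
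and set $U_{Q,k_0-1}=0$. The set $S$ is $h_{Q,k}$-dense in $B_{Q,k}$, and $\varepsilon h_{Q,k}\le1$ for large $j$ by (5).

For $k>k_0$, the increment $v=U_{Q,k}-U_{Q,k-1}$ vanishes on $S\cup B_{Q,k}^c$, so it is orthogonal to $U_{Q,k}$. Thus $|v|_\varepsilon^2=-\langle v,U_{Q,k-1}\rangle_\varepsilon$. Lemmas 2.3(a) and 2.2(c) give
$$\|U_{Q,k}-U_{Q,k-1}\|_{L^2}\le Ch_{Q,k}^{2s}2^{-k\kappa}e_Q .$$
This also holds for $k=k_0$, since $U_{Q,k_0}$ is supported in a ball of fixed size.

For fixed $k$, the supports overlap at most $C2^{kd}$ times. Also, (5) gives $\operatorname{avg}h_{Q,k}^{4sm}\le C_m2^{kd}$ for every $m$. By Hölder's inequality, for large $m$,
$$\Big\|\sum_{Q\text{ inner}}(U_{Q,k}-U_{Q,k-1})\Big\|_{L^2}^2\le C_m2^{k(d-2\kappa+d/m)}n_je^2 .$$
Take $d/m<2\kappa-d$ and sum the norms over $k$. This bounds $\sum_{Q\text{ inner}}U_{Q,k_1}$ by the right side of (9).

Two terms remain. For both we use
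$$\|v\|_{L^2(D_j)}\le2^{o(j)}|v|_\varepsilon\qquad(v\in V_S),$$
which follows from (5) and Lemma 2.2(c).

* For inner $Q$, the same orthogonality argument gives $|I_Sv_Q-U_{Q,k_1}|_\varepsilon\le2^{o(j)-k_1\kappa}e_Q$. The sum of these remainders has $L^2(D_j)$ norm at most $2^{o(j)-k_1\kappa}n_je=o(n_j^{1/2})e$.
* The other cubes form a proportion $O(2^{-\eta j})$. By (1) and Hölder's inequality, the sum $v$ of their functions $v_Q$ satisfies $|v|_1\le C2^{-cj}n_j^{1/2}e$. Since $v-I_Sv$ is the orthogonal projection of $v$ on $V_S$, we get $\|I_Sv\|_{L^2(D_j)}=o(n_j^{1/2})e$.

This proves (9).

*Step 3: conclusion.* Return to the original units. By (7) and (9), for each Borel $\varphi$ with $|\varphi|\le1$,
$$\limsup_n\|I_n\varphi\|_{L^2(D)}\le C\|\varphi\|_{L^2(D)}^c\quad\text{almost surely}.$$
Choose $f_m\in C_c^\infty$ with values in $[0,1]$ and $f_m\to f$ in $L^2(D)$. For each $m$, (6) gives $I_nf_m\to f_m$ in $L^2(D)$. Apply the last inequality to $\varphi=f-f_m$ and let $m\to\infty$. ∎

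**Theorem 2.6 (The range is exact for $\nu>1$)** *Let $\nu>1$, $w_n\equiv1$ and $\beta\in[0,\infty]$. Then $\mathrm{US}(\beta)$ with the learner $I_n$ is UC if and only if $2-d<\beta<\infty$.*

**Proof:** Sufficiency is Theorem 2.5. For $\beta=\infty$, the sample is a fixed countable set, and the indicator of its complement is learned as $0$. This is the argument of (Teytaud et al., 2007, Theorem 2.3).

Let $\beta\le2-d$ and work at level $j$. Let $E_Q$ be the event that $\Pi\cap\mathcal R_Q$ consists of exactly two proposals $(y,t,u)$ and $(y',t',u')$, with
$$y,y'\in Q,\qquad t<t',\qquad u\le c,\qquad u'\le c\delta^\beta,\qquad\text{where }\delta=|y-y'|.$$
For small $c$, the first is accepted by Lemma 2.2(d). The second is accepted too: an affine function times a cutoff supported in $Q^*$ shows that the uncertainty at $y'$ is at least a constant times $\delta$.

The same test function shows that the Lagrange function $\ell$ of $y'$ at time $1$ has $|\ell|_\varepsilon\le C/\delta$. Since $\ell(y)=0$ and $\ell(y')=1$, we also have $\sup_Q|\nabla\ell|\ge1/\delta$.

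As $\nu>1$, Lemma 2.2(a) bounds a Hölder norm of order greater than $1$ on $Q$ by $C(|\ell|_0+\sup_Q|\ell|)$. Ehrling's lemma then gives, for every $\eta>0$,
$$\|\ell\|_{C^1(Q)}\le\eta|\ell|_0+C_\eta\|\ell\|_{L^2(Q)} .$$
Taking $\eta$ small yields $\|\ell\|_{L^2(Q)}\ge c/\delta$.

By (3), $\mathbb Ee^{-\operatorname{vol}\mathcal R_Q}\ge c$. Therefore
$$\mathbb E\big[1_{E_Q}\min(\delta^{-2},M)\big]\ge c\int_0^{1/2}\min(\delta^{-2},M)\,\delta^{\beta+d-1}d\delta .$$
The right side tends to infinity with $M$, because $\beta+d\le2$. Apply Lemma 2.4 for each integer $M$. In the original units, the Lagrange functions $\ell_i$ at time $2^{aj}$ satisfy
$$\sum_i\|\ell_i\|_{L^2(D)}^2\to\infty\quad\text{almost surely}. \tag{10}$$

Suppose the pair is UC. The sample does not depend on $f$. So $T_jf=I_{N(2^{aj})}f$ defines continuous linear maps from the Banach space of bounded Borel functions to the random elements of $L^2(D)$, with the topology of convergence in probability. These maps are pointwise bounded. By the Banach–Steinhaus theorem,
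$$\sup_j\ \sup_{|f|\le1}\mathbb P(\|T_jf\|_{L^2(D)}>M)\to0\qquad(M\to\infty).$$

For each $j$, let $f$ consist of independent random signs on a grid. Choose the grid so fine that it separates the examples with probability at least $1/2$. Given such a sample, the Paley–Zygmund inequality shows that $\|T_jf\|^2\ge\frac12\sum_i\|\ell_i\|^2$ with probability at least $1/12$. Together with (10), this is a contradiction. ∎

**Interpretation:** A deterministic sampler fails because the target can be altered on its points. In low dimension, a nearly uniform random sampler fails because close pairs make the interpolant explode. Repulsion of finite, sufficient strength avoids both failures.

### 2.4 The Limit Law

From now on $0<\beta<\infty$. We first study the rule obtained after infinite zooming. Put $\lambda(x,S)=P_S^0(x)^\beta$. For $X\subset\Pi$, let $X_t$ be the set of locations of its elements with time less than $t$. Call $X$ a *solution* if every $(x,t,u)\in\Pi$ satisfies
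$$u<\lambda(x,X_t)\Rightarrow(x,t,u)\in X,\qquad u>\lambda(x,X_t)\Rightarrow(x,t,u)\notin X .$$
Zooms map solutions to solutions. A solution is not assumed to be adapted in time. There is no first proposal, so uniqueness does not follow by induction.

**Theorem 2.7 (The limiting rule has at most one solution)** *Almost surely, $\Pi$ has at most one solution.*

**Proof:** We compare all solutions with a reference process $Y$. It starts from the set $B(0,R)^c$ and accepts a proposal located in $B(0,R)$ when $u\le\lambda(x,Y_t)$. Its rate is bounded, so it is well defined and predictable. The radius $R$ is chosen last.

By Lemma 2.2(d), $\lambda(x,S)\ge c_2\operatorname{dist}(x,S)^p$. So whether $S_t$ is $Y_t$ or comes from a solution,
$$(y,t',u)\in\Pi,\ t'<t\quad\Longrightarrow\quad\operatorname{dist}(y,S_t)\le(u/c_2)^{1/p}. \tag{11}$$

*Step 1: a common start.* Let $L$ be large, and suppose $W=B(0,2L+1)\subset B(0,R)$. Define $r(t)$ as in Section 2.2, using large cubes centred at $0$ and ignoring proposals in $W$. By (11) and Lemma 2.2(b), every proposal accepted in $W$ before time $1$ lies in
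$$\mathcal R=\{(x,t,u):x\in W,\ t<1,\ u\le Cr(t)^p\}.$$
This region depends only on proposals outside $W$. Its volume is almost surely finite, as in (3).

Take a maximal $1/2$-separated subset of $B(0,2L)$. To each of its points $y$, attach the box $B(y,1/8)\times(0,1)\times(0,c_24^{-p})$. Increasing $C$ if needed, these boxes lie in $\mathcal R$. Let $E$ be the event that $\Pi\cap\mathcal R$ consists of exactly one proposal in each box. Then $E$ is determined before time $1$, and $\mathbb P(E)>0$.

On $E$, each of these proposals is at distance at least $1/4$ from the others and from $W^c$, so it must be accepted. Thus $Y$ and all solutions agree in $W$ before time $1$, and are then $1$-dense in $B(0,2L)$.

*Step 2: three unlikely events.* For $j\ge0$, *epoch $j$* is the time interval $[2^{aj},2^{a(j+1)})$. For a small $\delta>0$, put
$$m_j=L2^j,\quad h_j=2^{-j}m_j^\delta,\quad\rho_j=Lm_j^{-2a\delta},\quad\Psi_j(\rho)=Ch_j^p(1+\rho/h_j)^{-2\kappa}.$$
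Lemmas 2.2(b) and 2.3(b) allow us to choose $C$ with the following property. If two sets are $h_j$-dense in $B(x,L)$ and agree in $B(x,\rho)$, with $0\le\rho\le L$, then their rates at $x$ differ by at most $\Psi_j(\rho)$.

The *gap* of a proposal is $|u-\lambda(x,Y_t)|$. A *chain* of epoch $j$ is a time-ordered sequence of proposals of that epoch, located at points $y_i\in B(0,L)$. Its first gap must be at most $2\Psi_j(0)$, and its $i$-th gap at most $2\Psi_j(|y_i-y_{i-1}|)$ for $i\ge2$.

Epoch $j$ *fails* if one of the following events occurs. Probabilities are conditional on the past at time $1$.

* (F1) We have $j\ge1$, and some grid cell of diameter $h_j/2$ meeting $B(0,2L)$ contains no proposal of epoch $j-1$ with mark below $c_2(h_j/2)^p$. The probability is at most $Cm_j^d\exp(-cm_j^{a\delta})$.
* (F2) Some proposal of epoch $j$ in $B(0,L)$ has gap at most $\Psi_j(\rho_j)$. Since $Y$ is predictable, the probability is at most
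$$CL^d2^{aj}\Psi_j(\rho_j)\le Cm_j^{\,d+p\delta-2\kappa(1-\delta-2a\delta)}.$$
As $2\kappa>d$, we can fix $\delta$ so that the exponent is negative.
* (F3) There is a chain of length $\ell_j=\lceil C'm_j^{a\delta}\rceil$. We have $\int\Psi_j(|y|)\,dy\le Ch_j^a$. Apply the compensation formula repeatedly, starting with the latest proposal. The expected number of chains of length $\ell$ is at most $Cm_j^d(Cm_j^{a\delta})^\ell/\ell!$. For large $C'$, the probability of (F3) is therefore at most $Cm_j^de^{-\ell_j}$.

Let $\epsilon_j$ be the sum of the three bounds. It does not depend on $R$. Fix $L$ so large that
$$\sum_j\epsilon_j\le\tfrac12,\qquad\sum_j\ell_j\rho_j\le CL\sum_jm_j^{-a\delta}<L/2 .$$

*Step 3: agreement persists.* Suppose that $E$ occurs and no epoch fails, and let $X$ be any solution. By Step 1, (11) and the absence of (F1), both $X_t$ and $Y_t$ are $h_j$-dense in $B(0,2L)$ throughout epoch $j$.

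Suppose that $X$ and $Y$ disagree on a proposal $(x,t,u)$ of epoch $j$, with $x\in B(0,L)$. Then $u$ lies between their two rates. Its gap is therefore at most $\Psi_j(\min(\rho,L))$, where $\rho=\operatorname{dist}(x,X_t\triangle Y_t)$. The absence of (F2) gives $\rho<\rho_j$. So there is an earlier disagreement at some $y$ with $|x-y|<\rho_j$, and the gap at $x$ is at most $2\Psi_j(|x-y|)$.

Start from a disagreement in $B(0,L/2)$ and iterate while the location stays in $B(0,L)$. The proposals visited during epoch $j$, put in time order, form a chain. So there are fewer than $\ell_j$ of them, and the total displacement is less than $L/2$. After finitely many steps we reach a disagreement in $B(0,L)$ before time $1$, contradicting Step 1. Hence all solutions agree with $Y$ in $B(0,L/2)$ at all times.

*Step 4: many trials.* Fix integers $M$ and $J$. For $i\ge1$, *trial $i$* consists of Steps 1–3 applied after the zoom $\Theta_{0,2^{Ji}}$. It starts at time $2^{-aJi}$, and we call it *open* if its event $E$ occurs.

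The map $\Theta_{0,2^J}$ shifts independent time slabs of $\Pi$, so it is ergodic. Thus infinitely many trials are open, almost surely. Choose $i_*$ so that, with probability at least $1-1/M$, at least $M$ of the trials $i\le i_*$ are open. Take $R=2^{Ji_*}(2L+1)$.

Consider the first $M$ of these open trials in chronological order. Each has conditional probability at most $1/2$ of failing in its first $J$ epochs. That outcome is known when the next trial starts. Each has conditional probability at most $\sum_{j\ge J}\epsilon_j$ of failing later. So, except on an event of probability at most
$$1/M+2^{-M}+M\sum_{j\ge J}\epsilon_j,$$
some open trial never fails, and all solutions agree in $B(0,1)$.

Let $J\to\infty$ and then $M\to\infty$. By translation invariance, all solutions almost surely agree everywhere. ∎

**Theorem 2.8 (Limiting density and exact uncertainty)** *Let $0<\beta<\infty$. There are constants $b_k\in(0,\infty)$, depending only on $k,d,\nu,\beta$, with the following property. Suppose that almost surely $w_n$ converges uniformly on $D$ to a continuous function $w$, which may be random. Put*
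$$g=\frac{w^{d/(d+\beta\nu)}}{\int_Dw^{d/(d+\beta\nu)}} .$$
*Then, for every bounded Borel $\varphi$ and every $k>0$, almost surely*
$$\frac1n\sum_{i\le n}\varphi(x_i)\to\int_D\varphi\,g,\qquad n^{k\nu/d}\int_D\varphi\,P_n^k\to b_k\int_D\varphi\,g^{-k\nu/d}.$$

**Proof:** *Step 1: a typical location.* Put $T_m=m^{2a/d}$ and $\sigma_m=T_m^{-1/a}$. Let $\psi$ be bounded, and let $\Phi$ be a bounded functional of the proposals in a bounded region. Then
$$\int_D\psi(z)\,\Phi(\Theta_{z,\sigma_m}\Pi)\,dz$$
has mean $\mathbb E\Phi(\Pi)\int_D\psi$ and variance $O(m^{-2})$. Apply the Borel–Cantelli lemma to a countable convergence-determining family.

For almost every realization, with $z$ uniform on $D$, the pair $(z,\Pi^m)=(z,\Theta_{z,\sigma_m}\Pi)$ thus converges in law to a uniform point and an independent Poisson process. We use the vague topology on $\mathbb R^d\times(0,\infty)\times[0,\infty)$.

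Fix such a realization, for which also (6) holds, $N(t)=O(t^{d/a})$, and the weights converge. Only $z$ is now random. Let $X^m\subset\Pi^m$ be the accepted proposals. For integer $R$, let $\tau_R^m$ be the first time of $X^m$ in $B(0,R)$. A union bound gives
$$\limsup_m\mathbb P_z(\tau_R^m<\tau)\le\limsup_mCR^d\sigma_m^dN(\tau T_m)\le CR^d\tau^{d/a}.$$

Every subsequence therefore has a further subsequence along which $(z,\Pi^m,X^m,(\tau_R^m)_R)$ converges in law. In the limit $(z,\Pi^\infty,X,(\tau_R)_R)$, we have $X\subset\Pi^\infty$ and every $\tau_R\in(0,\infty]$. By Skorokhod's representation, we may assume almost sure convergence. The limit point $z$ is interior to $D$.

*Step 2: the uncertainties converge.* Let $(x^m,t^m)\to(x,t)$ be the locations and times of proposals converging to a proposal of $\Pi^\infty$. We also allow $(x^m,t^m)=(0,1)$ for all $m$. We claim that
$$P^{\sigma_m}_{X^m_{t^m}}(x^m)\to P^0_{X_t}(x). \tag{12}$$

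Almost surely, for every rational $t'>0$ and all large integers $\rho$, each grid cell of side $\sqrt\rho$ meeting $B(0,2\rho)$ contains a proposal of $\Pi^\infty$ with time below $t'$ and mark below $1$. By Lemma 2.2(d), $X^m_{t'}$ is then $C\sqrt\rho$-dense in $B(0,2\rho)$ for large $m$.

Take $t'<\tau_R$ and use Lemma 2.2(b). For large $m$, the elements of $X^m$ in $B(0,R)$ have bounded marks, and their times are bounded away from $0$. So none is lost in the vague limit. The times of $\Pi^\infty$ are distinct and different from $1$. Hence $X^m_{t^m}$ converges locally, point by point, to the locally finite set $X_t$.

Take a ball $B=B(x,\rho)$ with $\rho$ large and no point of $X_t$ on its boundary. By Lemma 2.3(b) and monotonicity in the set, adding $B^c$ to the sets in (12) changes each side by a factor $1+O(\rho^{-\kappa})$, for large $m$.

On $V_{B^c}$, the ratio $|v|_\varepsilon/|v|_0$ tends to $1$ uniformly as $\varepsilon\to0$. The reproducing kernel of $(V_{B^c},|\cdot|_0)$ is continuous and strictly positive definite on $B$. The squared uncertainty is a ratio of its Gram determinants, so it is continuous in the finitely many points of $B$. Letting $m\to\infty$ and then $\rho\to\infty$ proves (12).

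*Step 3: identification.* At each converging proposal, the weight tends to $w(z)$. By (12), $X$ is a solution for the rate $w(z)\lambda$.

Given $z$, apply the map $(x,t,u)\mapsto(x,w(z)t,u/w(z))$ and then the zoom with $\sigma=w(z)^{-1/a}$. We obtain a solution $X'$ for the rate $\lambda$, driven by a unit Poisson process, and
$$P^0_{X_1}(0)=w(z)^{-\nu/a}\xi,\qquad\xi=P^0_{X'_1}(0)>0 .$$

Any two random solutions can be coupled over the same Poisson process, by making them conditionally independent given it. Theorem 2.7 makes them equal. So the conditional law of $\xi$ depends only on $d,\nu,\beta$. In particular, the limit does not depend on the subsequence or on the realization.

By (6), $\mu_k=\mathbb E\xi^k$ is finite and the moments converge. Thus
$$t^{k\nu/a}\int_D\varphi\,P(t,\cdot)^k\to\mu_k\int_D\varphi\,w^{-k\nu/a} \tag{13}$$
for continuous $\varphi$, along $t=T_m$. Since $P$ decreases in time and $T_{m+1}/T_m\to1$, this holds for all $t\to\infty$. By (6) and approximation in $L^2$, it holds for bounded Borel $\varphi$.

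*Step 4: counting examples.* Insert (13) with $k=\beta$ into (7):
$$t^{-d/a}\sum_{i\le N(t)}\varphi(x_i)\to\frac ad\,\mu_\beta\int_D\varphi\,w^{d/a}.$$
Dividing by the case $\varphi=1$ gives the first assertion. Using that case to eliminate $t$ from (13) gives the second, with $b_k=\mu_k(a\mu_\beta/d)^{k\nu/d}$. ∎

**Interpretation:** Near almost every location, a rare configuration of proposals eventually erases the influence of the past. Screening then keeps that influence out. Only the local value of the limiting weight survives.

## 3 SAMPLING METHODS AND APPLICATIONS

### 3.1 Randomly Pivoted Cholesky

Let $w$ be a fixed, continuous and positive probability density on $D$. With $w_n=w$, the sampler $\mathrm{US}(2)$ is randomly pivoted Cholesky for the integral operator with kernel $K$ on $L^2(w\,dx)$. Its trace error is $\int_DP_n^2w$. The best rank-$n$ trace error is $\sum_{i>n}\lambda_i$, where $\lambda_1\ge\lambda_2\ge\cdots$ are the eigenvalues.

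**Corollary 3.1 (A universal approximation ratio)** *For such a density $w$, almost surely the pivots have limiting density proportional to $w^{d/(d+2\nu)}$, and*
$$\frac{\int_DP_n^2\,w}{\sum_{i>n}\lambda_i}\to C_{d,\nu}\in[1,\infty),$$
*where $C_{d,\nu}$ does not depend on $w$.*

**Proof:** Put $Z=\int_Dw^{d/2s}$. Theorem 2.8 gives the density, and it gives $\int_DP_n^2w\sim b_2Z^{2s/d}n^{-2\nu/d}$.

By (Widom, 1963), as $\tau\to0$ the number of eigenvalues above $\tau$ is asymptotic to
$$(2\pi)^{-d}\operatorname{vol}\{(x,\omega)\in D\times\mathbb R^d:w(x)(1+|\omega|^2)^{-s}>\tau\}.$$
Let $v_d$ be the volume of the unit ball. Then $\lambda_n\sim((2\pi)^{-d}v_dZ/n)^{2s/d}$, and
$$\sum_{i>n}\lambda_i\sim\frac d{2\nu}\big((2\pi)^{-d}v_dZ\big)^{2s/d}n^{-2\nu/d}.$$
The factor $Z^{2s/d}$ cancels in the ratio. ∎

### 3.2 Expert Knowledge and Label-driven Weights

Suppose the user wants $\int_D\varphi P_n^2$ to be small, for a continuous positive importance function $\varphi$. By Hölder's inequality, $\int_D\varphi g^{-2\nu/d}$ is minimized over probability densities by $g\propto\varphi^{d/2s}$. So for $\beta=2$, the best limiting weight is $w=\varphi$. Compared with constant weights, it divides the asymptotic loss by
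$$\int_D\varphi\Big/\Big(\int_D\varphi^{d/2s}\Big)^{2s/d},$$
which exceeds $1$ unless $\varphi$ is constant.

The importance may be estimated from the labels. For example, one may favour states with low cost-to-go, as the evolutionary sampler of (Teytaud et al., 2007) does. If the estimates stay in $[1/A,A]$ and converge uniformly to $\varphi$, Theorem 2.8 gives the same constant as if $\varphi$ were known. If they are wrong or never converge, Theorem 2.5 still gives universal consistency.

## 4 CONCLUSION

For noise-free Matérn interpolation, the results support the view that partial derandomization is preferable to both extremes.

1. **Consulting the learner can create robustness.** Sampling proportionally to the variance is UC for every $d$ and $\nu$. For $\nu>1$ and $d\le2$, uniform random sampling with the same learner is not.
2. **Its long-run behaviour is determined.** When the weights converge uniformly to a continuous limit, the density is explicit, and one universal constant governs each moment of the uncertainty.
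3. **Several questions remain.** We have not computed $b_k$, compared it with the constant for independent sampling, or obtained a rate in Theorem 2.8. The threshold on $\beta$ is shown to be exact only for $\nu>1$. Noisy labels and the Gaussian kernel are not covered.

## REFERENCES

arXiv:2612.40473. Kernel interpolation with continuous randomly pivoted Cholesky. Preprint.

Brennan, M. D. and Durrett, R. (1987). Splitting intervals II: limit laws for lengths. *Probab. Theory Related Fields*, 75.

Chen, Y., Epperly, E. N., Tropp, J. A., and Webber, R. J. (2025). Randomly pivoted Cholesky: practical approximation of a kernel matrix with few entry evaluations. *Comm. Pure Appl. Math.*, 78.

De Marchi, S., Schaback, R., and Wendland, H. (2005). Near-optimal data-independent point locations for radial basis function interpolation. *Adv. Comput. Math.*, 23.

Duchon, J. (1978). Sur l'erreur d'interpolation des fonctions de plusieurs variables par les $D^m$-splines. *RAIRO Anal. Numér.*, 12.

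Epperly, E. N. and Moreno, E. (2023). Kernel quadrature with randomly pivoted Cholesky. In *NeurIPS*.

Gröchenig, K. and Klotz, A. (2010). Noncommutative approximation: inverse-closed subalgebras and off-diagonal decay of matrices. *Constr. Approx.*, 32.

Hangelbroek, T., Narcowich, F. J., and Ward, J. D. (2010). Kernel approximation on manifolds I: bounding the Lebesgue constant. *SIAM J. Math. Anal.*, 42.

López García, A. and Saff, E. B. (2010). Asymptotics of greedy energy points. *Math. Comp.*, 79.

MacKay, D. J. C. (1992). Information-based objective functions for active data selection. *Neural Computation*, 4.

Maillard, P. and Paquette, E. (2020). Interval fragmentations with choice: equidistribution and the evolution of tagged fragments. arXiv:2006.16932.

Narcowich, F. J., Ward, J. D., and Wendland, H. (2006). Sobolev error estimates and a Bernstein inequality for scattered data interpolation via radial basis functions. *Constr. Approx.*, 24.

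Penrose, M. D. and Yukich, J. E. (2002). Limit theory for random sequential packing and deposition. *Ann. Appl. Probab.*, 12.

Pronzato, L. and Zhigljavsky, A. (2021). Quasi-uniform designs with optimal and near-optimal uniformity constant. arXiv:2112.10401.

Santin, G. and Haasdonk, B. (2017). Convergence rate of the data-independent P-greedy algorithm in kernel-based approximation. *Dolomites Res. Notes Approx.*, 10.

Stein, M. L. (2002). The screening effect in kriging. *Ann. Statist.*, 30.

Teytaud, O., Gelly, S., and Mary, J. (2007). Active learning in regression, with application to stochastic dynamic programming. In *ICINCO*.

Widom, H. (1963). Asymptotic behavior of the eigenvalues of certain integral equations. *Trans. Amer. Math. Soc.*, 109.
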